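\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\newtheorem{LS}{Line Search}
\theoremstyle{remark}
\newtheorem{rem}[teo]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\Hs}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cdom}{\overline{\operatorname{dom}}\,}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\weak}{\rightharpoonup}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\br}{\bm r}
\newcommand{\be}{\bm e}
\newcommand{\ba}{\bm a}
\newcommand{\bs}{\bm s}

\title[A short proof for a primal-dual line search]{A Short Convergence Proof for a Primal-dual Line Search with a Continuous Operator}
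\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Atenas, Brice\~no-Arias, Guerrero, and Rold\'an recently proved the weak convergence of a primal-dual splitting method with backtracking for monotone inclusions in which one operator is only continuous. We give a shorter proof of their theorem, including the termination of the line search, under the same hypotheses and for the same range of step-sizes. After a shift of the dual variable, the iterates are Fej\'er monotone for the ordinary product norm, and the trial points of each line search lie on the resolvent curve of one block-triangular operator. A single inequality for this curve shows that the search stops and controls the rejected steps. Only textbook facts about monotone operators are used.
\end{abstract}

\maketitle

\section{Introduction}

This note concerns the convergence of a splitting method for the primal-dual inclusion below.

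\begin{pro}\label{pro:main}
The data are real Hilbert spaces $\Hs$ and $\G$, a nonempty closed convex set $X\subset\Hs$, maximally monotone operators $A\colon\Hs\to2^{\Hs}$ and $B\colon\G\to2^{\G}$, a bounded linear operator $L\colon\Hs\to\G$, a $\beta$-cocoercive operator $C\colon\Hs\to\Hs$ with $\beta>0$, and an operator $D\colon\dom D\subset\Hs\to\Hs$ which is defined and continuous on $\dom A\cup X$ and for which $A+D$ is maximally monotone. One seeks $(x,u)\in X\times\G$ satisfying
\begin{equation}\label{eq:pro}
0\in Ax+Cx+Dx+L^*u\qquad\text{and}\qquad 0\in B^{-1}u-Lx.
\end{equation}
The set $\bm Z$ of such pairs is assumed to be nonempty.
\end{pro}

If $B$, $L$, and $C$ vanish, this is the setting of Tseng \cite{Tseng00}, who replaces the missing Lipschitz constant of $D$ by backtracking and identifies cluster points by means of the last rejected step-size. Brice\~no-Arias and Davis \cite{BD18} add the operator $C$. They control the rejected trial point by using that the scaled forward-backward residual is monotone in the step-size \cite[Lemma~2.2]{BD18}. This approach is developed further in \cite{BR22,MR26}.

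If instead $D=0$ and $X=\Hs$, the methods of Condat \cite{Condat13} and V\~u \cite{Vu13} apply, and Rold\'an \cite{Roldan} extends them to a Lipschitzian $D$. Their analysis uses a quadratic form which couples the primal and dual variables. Another family of methods predicts the dual variable and corrects it after the primal step \cite{CT94,Tseng97,LFP19}. In particular, Latafat, Freris, and Patrinos \cite[Theorem~II.5]{LFP19} show that their method TriPD is Fej\'er monotone in a block-diagonal metric. Similarly, Monteiro and Svaiter \cite{MS13} treat two successive proximal steps followed by a correction as one step of the hybrid proximal extragradient method of Solodov and Svaiter \cite{SS99}.

For the full Problem~\ref{pro:main}, Atenas, Brice\~no-Arias, Guerrero, and Rold\'an \cite{ABGR} introduce a line search whose test involves both variables, and they prove weak convergence in \cite[Theorem~3.7]{ABGR}. Theirs is the only proof of this theorem that we know. It imports two properties of resolvents from earlier articles and establishes termination in two separate cases. It then builds a four-term Lyapunov function, which depends on the previous step and contains a cross term, so that its nonnegativity and the uniqueness of the weak cluster point need arguments of their own. Finally, it separates subsequences according to whether their step-sizes vanish, and estimates the dual and the primal rejected points in turn.

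Here we prove the same theorem from two observations. First, if the dual iterate $u_n$ is replaced by
\[
w_n=u_n+\tau_{n-1}L(z_n-x_{n-1}),
\]
then the method and its line search no longer depend on the previous step, and the method joins the predictor-corrector family above. The computation of \cite{SS99} now shows that $(x_n,w_n)_{n\in\N}$ is Fej\'er monotone for the product norm, and no Lyapunov function has to be constructed. Second, the primal and dual trial points together form the resolvent curve of one operator, which is monotone up to a term controlled by $\|L\|$. One inequality, \eqref{eq:key} below, yields everything we need about this curve. Termination then follows without distinguishing cases, and all three alternative hypotheses of the theorem lead to the same passage to the limit.

Section~\ref{sec:notation} lists the standard facts that we use, Section~\ref{sec:main} contains the method and the complete proof, and Section~\ref{sec:conclusion} sums up.

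\section{Notation and Preliminaries}\label{sec:notation}

Our notation is that of \cite{BC}. The arrows $\to$ and $\weak$ mean strong and weak convergence, $\mathcal B(x,\rho)$ is an open ball, $P_S$ is the projection onto a nonempty closed convex set $S$, and $J_M=(\mathrm{Id}+M)^{-1}$. The $\beta$-cocoercivity of $C$ means that $\scal{x-y}{Cx-Cy}\ge\beta\|Cx-Cy\|^2$ for all $x$ and $y$; it makes $C$ monotone and Lipschitz continuous. We use the following textbook facts, valid in real Hilbert spaces.

\begin{enumerate}[label=\textup{(F\arabic*)}]
\item\label{F1} If $M$ is maximally monotone, then $J_{\alpha M}$ is single-valued and everywhere defined for $\alpha>0$, and $\cdom M$ is convex. Moreover, $y_n\weak y$ and $My_n\ni y_n^*\to0$ imply $0\in My$ \cite[Theorem~21.1, Corollary~21.14, and Proposition~20.38]{BC}.
\item\label{F2} Maximal monotonicity is preserved by taking inverses, by forming Cartesian products, and by adding an everywhere defined continuous monotone map \cite[Propositions~20.22 and 20.23, Corollaries~20.28 and 25.5]{BC}.
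\item\label{F3} Let $S\neq\varnothing$ and let $(x_n)_{n\in\N}$ be Fej\'er monotone with respect to $S$, that is, $(\|x_n-s\|)_{n\in\N}$ is nonincreasing for each $s\in S$. If all its weak sequential cluster points lie in $S$, then it converges weakly to a point of $S$ \cite[Theorem~5.5]{BC}.
\end{enumerate}

We equip $\Hs\times\G$ with the norm $\|(p,q)\|^2=\|p\|^2+\|q\|^2$ and put $\bm X=X\times\G$,
\[
\bm M\colon(p,q)\mapsto\big((A+D)p+L^*q\big)\times\big(B^{-1}q-Lp\big),
\qquad
\bm C\colon(p,q)\mapsto(Cp,0).
\]
Then $\bm C$ is $\beta$-cocoercive and $\bm Z=\bm X\cap\zer(\bm M+\bm C)$. Since $(p,q)\mapsto(L^*q,-Lp)$ is bounded and skew, \ref{F2} shows that $\bm M$ and $\bm M+\bm C$ are maximally monotone.

\section{Main Results}\label{sec:main}

Throughout this section we work in the setting of Problem~\ref{pro:main} with the parameters of \cite[Theorem~3.7]{ABGR}, namely,
\begin{equation}\label{eq:par}
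(\theta,\gamma)\in\left]0,1\right[^2
\qquad\text{and}\qquad
0<\tau<\chi(\theta)=\frac{4\beta(1-\theta^2)}{1+\sqrt{1+16\beta^2\|L\|^2(1-\theta^2)}}.
\end{equation}
As $\chi(\theta)$ is the positive root of $t\mapsto1-\theta^2-t/(2\beta)-t^2\|L\|^2$, we have
\begin{equation}\label{eq:eps}
\varepsilon:=1-\theta^2-\frac{\tau}{2\beta}-\tau^2\|L\|^2>0
\qquad\text{and, in particular,}\qquad\tau\|L\|<1.
\end{equation}
The method is \cite[Algorithm~3.1]{ABGR}. We have only given a name to the vector $w_n$.

\begin{algo}\label{algo}
Choose $(x_{-1},x_0,z_0,u_0)\in\Hs\times X\times\Hs\times\G$, put $\tau_{-1}=\tau$, and iterate
\begin{equation}\label{eq:algo}
(\forall n\in\N)\quad
\left\lfloor
\begin{array}{l}
w_n=u_n+\tau_{n-1}L(z_n-x_{n-1})\\
\tau_n=\text{the output of Line Search~\ref{ls} at }\bx_n:=(x_n,w_n)\\
u_{n+1}=J_{\tau_nB^{-1}}(w_n+\tau_nLx_n)\\
z_{n+1}=J_{\tau_nA}\big(x_n-\tau_n(L^*u_{n+1}+Cx_n+Dx_n)\big)\\
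x_{n+1}=P_X\big(z_{n+1}-\tau_n(Dz_{n+1}-Dx_n)\big).
\end{array}
\right.
\end{equation}
\end{algo}

\begin{LS}\label{ls}
Given $\bx=(x,w)\in\bm X$, define for $\alpha\in\left]0,\tau\right]$
\begin{equation}\label{eq:trial}
q(\alpha)=J_{\alpha B^{-1}}(w+\alpha Lx),
\qquad
p(\alpha)=J_{\alpha A}\big(x-\alpha(L^*q(\alpha)+Cx+Dx)\big),
\end{equation}
the trial point $\by(\alpha)=(p(\alpha),q(\alpha))$, and the residual $\br(\alpha)=(\bx-\by(\alpha))/\alpha$. The output is the first $\alpha$ in the list $\tau,\tau\gamma,\tau\gamma^2,\dots$ for which
\begin{equation}\label{eq:test}
\|Dp(\alpha)-Dx\|\le\theta\|\br(\alpha)\|.
\end{equation}
\end{LS}

Multiplied by $\alpha$ and squared, \eqref{eq:test} is exactly the test \cite[(3.2)]{ABGR}, where our $w$ appears as $u+\tilde\tau Lv$. We first study how the trial point depends on the step-size.

\begin{lem}\label{lem:curve}
Fix $\bx=(x,w)\in\bm X$.
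\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{curve1} If $0<\alpha\le\sigma\le\tau$, then $\|\br(\sigma)\|\le2\|\br(\alpha)\|$.
\item\label{curve2} $p(\sigma)\to P_{\cdom A}x$ as $\sigma\downarrow0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\sigma\in\left]0,\tau\right]$. The definition \eqref{eq:trial} says that
\begin{equation}\label{eq:T}
\br(\sigma)\in\bm T\by(\sigma),
\quad\text{where}\quad
\bm T\colon(p,q)\mapsto(Ap+L^*q+Cx+Dx)\times(B^{-1}q-Lx).
\end{equation}
Here $Cx$, $Dx$, and $Lx$ are constants. Thus, if $\ba=(a,b)$ and $\ba^*\in\bm T\ba$, the monotonicity of $A$ and $B^{-1}$ gives
\[
\scal{\by(\sigma)-\ba}{\br(\sigma)-\ba^*}
\ge\scal{p(\sigma)-a}{L^*(q(\sigma)-b)}
\ge-\frac{\|L\|}{2}\|\by(\sigma)-\ba\|^2.
\]
Multiply by $2\sigma$, and use $\sigma\br(\sigma)=(\bx-\ba)-(\by(\sigma)-\ba)$ and $\sigma\|L\|\le1$, to get
\begin{equation}\label{eq:key}
\|\by(\sigma)-\ba\|^2\le2\scal{\by(\sigma)-\ba}{\bx-\ba-\sigma\ba^*}.
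\end{equation}

\ref{curve1}: Take $(\ba,\ba^*)=(\by(\alpha),\br(\alpha))$. Then $\bx-\ba-\sigma\ba^*=(\alpha-\sigma)\br(\alpha)$, so \eqref{eq:key} yields $\|\by(\sigma)-\by(\alpha)\|\le2(\sigma-\alpha)\|\br(\alpha)\|$. Hence
\[
\sigma\|\br(\sigma)\|\le\alpha\|\br(\alpha)\|+\|\by(\sigma)-\by(\alpha)\|\le2\sigma\|\br(\alpha)\|.
\]

\ref{curve2}: By \eqref{eq:key} with any fixed $(\ba,\ba^*)$, the curve $\by$ is bounded on $\left]0,\tau\right]$. Therefore \eqref{eq:key} gives, for every $\ba\in\dom A\times\dom B^{-1}$,
\[
\limsup_{\sigma\downarrow0}\Big(\|\by(\sigma)-\ba\|^2-2\scal{\by(\sigma)-\ba}{\bx-\ba}\Big)\le0.
\]
Since $\by$ is bounded, the bracket is continuous in $\ba$ uniformly in $\sigma$, and the inequality extends to all $\ba$ in the closed convex set $\bm S=\cdom A\times\cdom B^{-1}$. For $\ba=P_{\bm S}\bx$ the inner product is nonpositive, because $\by(\sigma)\in\bm S$. Thus $\by(\sigma)\to P_{\bm S}\bx$, and the first component of this limit is $P_{\cdom A}x$.
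\end{proof}

Termination is a direct consequence.

\begin{prop}\label{prop:stop}
Let $\bx=(x,w)\in\bm X$ and assume that
\begin{equation}\label{eq:bdd}
(\exists\,\rho>0)\quad D\big(\mathcal B(P_{\cdom A}x,\rho)\cap\dom A\big)\ \text{is bounded}.
\end{equation}
Then Line Search~\ref{ls} at $\bx$ stops after finitely many trials.
\end{prop}

\begin{proof}
Otherwise, with $\alpha_k=\tau\gamma^k$,
\begin{equation}\label{eq:fail}
(\forall k\in\N)\quad\theta\|\br(\alpha_k)\|<\|Dp(\alpha_k)-Dx\|.
\end{equation}
As $p(\alpha_k)\in\dom A$, the right-hand side is bounded by Lemma~\ref{lem:curve}\ref{curve2} and \eqref{eq:bdd}. Hence $\|x-p(\alpha_k)\|\le\alpha_k\|\br(\alpha_k)\|\to0$. By the continuity of $D$ on $\dom A\cup X$, the right-hand side of \eqref{eq:fail} therefore tends to $0$, and Lemma~\ref{lem:curve}\ref{curve1} gives $\|\br(\tau)\|\le2\|\br(\alpha_k)\|\to0$. So $\br(\tau)=0$ and $p(\tau)=x$, and \eqref{eq:fail} for $k=0$ reads $0<0$.
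\end{proof}

To relate the trial points to the problem, set $\be(\alpha)=\big(Dp(\alpha)-Dx,\,L(x-p(\alpha))\big)$. Adding $\be(\alpha)-\bm C\bx$ to both sides of the inclusion in \eqref{eq:T}, we find
\begin{equation}\label{eq:incl}
(\forall\alpha\in\left]0,\tau\right])\quad\br(\alpha)+\be(\alpha)-\bm C\bx\in\bm M\by(\alpha).
\end{equation}
From now on, a subscript $n$ on $p$, $\by$, $\br$, or $\be$ indicates that the base point is $\bx_n$. Then $\by_n(\tau_n)=(z_{n+1},u_{n+1})$ and, since $w_{n+1}=u_{n+1}-\tau_nL(x_n-z_{n+1})$, the recurrence \eqref{eq:algo} becomes
\begin{equation}\label{eq:step}
\bx_{n+1}=P_{\bm X}\big(\by_n(\tau_n)-\tau_n\be_n(\tau_n)\big).
\end{equation}

\begin{prop}\label{prop:fejer}
If Line Search~\ref{ls} stops at $\bx_n$, then
\[
(\forall\bs\in\bm Z)\quad\|\bx_{n+1}-\bs\|^2\le\|\bx_n-\bs\|^2-\varepsilon\|\tau_n\br_n(\tau_n)\|^2.
\]
\end{prop}

\begin{proof}
Abbreviate $\by_n(\tau_n)$, $\br_n(\tau_n)$, $\be_n(\tau_n)$ to $\by$, $\br$, $\be$, so that $\bx_n=\by+\tau_n\br$. The test \eqref{eq:test} gives $\|\be\|^2\le(\theta^2+\tau^2\|L\|^2)\|\br\|^2$. Since $-\bm C\bs\in\bm M\bs$, we obtain from \eqref{eq:incl}, the monotonicity of $\bm M$, and the cocoercivity of $\bm C$ that
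\begin{align*}
\scal{\br+\be}{\by-\bs}
&\ge\scal{\bm C\bx_n-\bm C\bs}{\bx_n-\bs-\tau_n\br}\\
&\ge\beta\|\bm C\bx_n-\bm C\bs\|^2-\|\bm C\bx_n-\bm C\bs\|\,\|\tau_n\br\|
\ge-\frac{\|\tau_n\br\|^2}{4\beta}.
\end{align*}
As $\bs\in\bm X$ and $P_{\bm X}$ is nonexpansive, \eqref{eq:step} now yields
\begin{align*}
\|\bx_{n+1}-\bs\|^2-\|\bx_n-\bs\|^2
&\le\|\by-\bs-\tau_n\be\|^2-\|\by-\bs+\tau_n\br\|^2\\
&=-2\tau_n\scal{\br+\be}{\by-\bs}+\tau_n^2\big(\|\be\|^2-\|\br\|^2\big)\\
&\le\Big(\frac{\tau}{2\beta}+\theta^2+\tau^2\|L\|^2-1\Big)\|\tau_n\br\|^2.\qedhere
\end{align*}
\end{proof}

We can now prove \cite[Theorem~3.7]{ABGR}.

\begin{teo}\label{teo:main}
In the setting of Problem~\ref{pro:main}, let the parameters satisfy \eqref{eq:par} and let \eqref{eq:bdd} hold for every $x\in X$. Then Algorithm~\ref{algo} is well defined. Assume in addition one of the following.
\begin{enumerate}[label=\textup{(\alph*)}]
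\item\label{ha} $\liminf_{n\to\infty}\tau_n>0$.
\item\label{hb} $Da_k-Db_k\to0$ whenever $(a_k)_{k\in\N}$ is a weakly convergent sequence in $X$, $(b_k)_{k\in\N}$ is a sequence in $\dom A$, and $a_k-b_k\to0$.
\item\label{hc} The restriction of $D$ to each weakly compact subset of $\dom A\cup X$ is uniformly continuous.
\end{enumerate}
Then there exists $(x,u)\in\bm Z$ such that $(x_n,u_n)\weak(x,u)$.
\end{teo}

\begin{proof}
Each $x_n$ belongs to $X$, so every line search stops by Proposition~\ref{prop:stop}. By Proposition~\ref{prop:fejer}, $(\bx_n)_{n\in\N}$ is Fej\'er monotone with respect to $\bm Z\neq\varnothing$ and
\begin{equation}\label{eq:reg}
\tau_n\br_n(\tau_n)=(x_n-z_{n+1},\,w_n-u_{n+1})\to0.
\end{equation}
In particular, it suffices to prove that $\bx_n=(x_n,w_n)$ converges weakly to a point of $\bm Z$. In view of \ref{F3}, we take a subsequence with weak limit $\bar{\bx}=(\bar x,\bar w)$ and show that $\bar{\bx}\in\bm Z$. Note that $\bar{\bx}\in\bm X$, as $\bm X$ is closed and convex. For the rest of the proof, $n$ runs along this subsequence.

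We claim that there are $\sigma_n\in\left]0,\tau\right]$ such that
\begin{equation}\label{eq:claim}
\br_n(\sigma_n)\to0\qquad\text{and}\qquad Dp_n(\sigma_n)-Dx_n\to0.
\end{equation}
Under \ref{ha}, take $\sigma_n=\tau_n$ and use \eqref{eq:reg} and \eqref{eq:test}. Under \ref{hb} or \ref{hc}, take $\sigma_n=\min\{\tau,\tau_n/\gamma\}$. By Lemma~\ref{lem:curve}\ref{curve1} and \eqref{eq:reg},
\[
\|x_n-p_n(\sigma_n)\|\le\sigma_n\|\br_n(\sigma_n)\|\le\frac2\gamma\,\tau_n\|\br_n(\tau_n)\|\to0.
\]
The second limit in \eqref{eq:claim} follows directly under \ref{hb}. It also follows under \ref{hc}, since $x_n$ and $p_n(\sigma_n)$ both converge weakly to $\bar x\in X$, so that these points together with $\bar x$ form a weakly compact subset of $\dom A\cup X$. Finally, either $\sigma_n=\tau$, or $\sigma_n$ was tried at iteration $n$ and violated \eqref{eq:test}. Therefore
\[
\|\br_n(\sigma_n)\|\le\max\Big\{\frac{\sigma_n\|\br_n(\sigma_n)\|}{\tau},\ \frac{\|Dp_n(\sigma_n)-Dx_n\|}{\theta}\Big\}\to0,
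\]
which proves the claim.

By \eqref{eq:claim}, $\bx_n-\by_n(\sigma_n)=\sigma_n\br_n(\sigma_n)\to0$ and $\be_n(\sigma_n)\to0$. Hence $\by_n(\sigma_n)\weak\bar{\bx}$ and, by \eqref{eq:incl} and the Lipschitz continuity of $\bm C$,
\[
(\bm M+\bm C)\by_n(\sigma_n)\ni\br_n(\sigma_n)+\be_n(\sigma_n)+\bm C\by_n(\sigma_n)-\bm C\bx_n\to0.
\]
Now \ref{F1} gives $0\in(\bm M+\bm C)\bar{\bx}$, and so $\bar{\bx}\in\bm Z$.
\end{proof}

\begin{rem}
We indicate how each step relates to earlier work.
\begin{enumerate}
\item With $v_n=z_n-x_{n-1}$, the Lyapunov function of \cite[Proposition~3.6]{ABGR} can be rewritten as
\[
\Gamma_n(\bs)=\|\bx_n-\bs\|^2+\Big(1-\frac{\tau}{2\beta}-\theta^2\Big)\|v_n\|^2-\tau_{n-1}^2\|Lv_n\|^2.
\]
Proposition~\ref{prop:fejer} shows that the first term is nonincreasing by itself.

\item For convex minimization with $D=0$, $X=\Hs$, and a constant step-size, \eqref{eq:step} is the TriPD iteration \cite[Algorithm~1]{LFP19}. The proof of Proposition~\ref{prop:fejer} is the hybrid proximal extragradient computation of \cite{SS99,MS13}, with the cocoercive term estimated as in \cite{Svaiter14,BD18}.

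\item For a maximally monotone operator in place of $\bm T$, both parts of Lemma~\ref{lem:curve} are known: see \cite[Lemma~2.2]{BD18} for \ref{curve1}, with constant $1$, and \cite[Th\'eor\`eme~2.2]{Brezis} or \cite[Theorem~23.48]{BC} for \ref{curve2}, whose classical proof we have adapted. Estimates like \ref{curve1} for operators that are monotone up to a multiple of the identity are standard in nonlinear semigroup theory \cite{CP72}. Our contribution is to read the two-stage trial point \eqref{eq:trial} in this way, through \eqref{eq:T}.

\item The use of the last rejected step-size goes back at least to \cite{Tseng00,BD18}, and the weakly compact set used under \ref{hc} is the one in \cite{ABGR}. The separate termination result \cite[Proposition~3.3]{ABGR} allows any $\tau>0$, whereas our argument uses $\tau\|L\|\le1$. By \eqref{eq:eps}, this bound follows from the hypotheses of \cite[Theorem~3.7]{ABGR}, so that theorem is recovered in full.
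\end{enumerate}
\end{rem}

\section{Conclusion}\label{sec:conclusion}

In the variables $(x_n,w_n)$, the method of \cite{ABGR} is a resolvent step for a block-triangular operator followed by a projected correction, and its line search bounds the correction by a fraction of the residual. The convergence theorem then rests on two estimates: inequality \eqref{eq:key} for the trial points, and the Fej\'er inequality of Proposition~\ref{prop:fejer} for the iterates. As in \cite{ABGR}, the operator $D$ need be neither Lipschitz continuous nor monotone.

\end{document}
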